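\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\providecommand{\keywords}[1]{{\small\bf Keywords: }{\small #1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Diagonalization of Phylogenetic\\ Covariance Matrices of Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be a rooted tree with $n$ leaves and non-negative edge lengths, positive on pendant edges, and let $C$ be its phylogenetic covariance matrix. For most large $k$-regular trees, almost all entries of $C$ vanish in the Haar-like wavelet basis of $T$~\cite{GorLla23,SviLla24}. We determine, for every $T$, when the remaining off-diagonal entries can be discarded. The answer is given by an index $A\ge1$, computable in two traversals of $T$, that measures the statistical inefficiency of clade averages. Discarding the off-diagonal entries changes the quadratic form of $C$, and hence every eigenvalue, by a factor of at most $32A^2$, and by a factor tending to one as $A\to1$, whatever the size and shape of $T$. Conversely, $A$ must be bounded if $C$ is within bounded factors of any matrix that is diagonal in this basis. For uniformly random $k$-regular trees with comparable edge lengths, $A$ is of order $\sqrt n$, so the diagonal approximation fails despite the sparsity. For Yule trees, $A=O(\log^2n)$ with high probability. Finally, for every $T$ and $0<\varepsilon\le1$, we construct an orthonormal basis that diagonalizes $C$ up to a factor $e^\varepsilon$ using $O(n\varepsilon^{-1}\log(e\Lambda/\varepsilon))$ plane rotations, where $\Lambda$ is the ratio of the longest edge to the shortest pendant edge.
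\end{abstract}

\keywords{Carleson embedding, effective resistance, Haar-like distance, Haar-like wavelets, Muckenhoupt condition, phylogenetic covariance matrix, ultrametric matrix}

\section{Introduction}
\label{sec:introduction}

When a trait evolves as a Brownian motion along a rooted tree, its covariance between two leaves is the length of the path that they share from the root. The resulting \textit{phylogenetic covariance matrix} $C$ is a basic object of comparative biology. In microbial ecology it also defines the distance of double principal coordinate analysis (DPCoA)~\cite{Pav04},
\[
    d(p,q):=\sqrt{(p-q)'\,C\,(p-q)},
\]
between communities described by probability vectors $p$ and $q$ on the leaves. For reference phylogenies, $C$ is dense and very large.

Gorman and Lladser~\cite{GorLla23} proposed working with $\Phi'C\Phi$ instead, where the columns of $\Phi$ are the Haar-like wavelets of the tree~\cite{GavNad10}. They proved that the fraction of non-zero entries of this matrix tends to zero for uniformly random binary trees. Svihla and Lladser~\cite{SviLla24} proved the same for $k$-regular trees, and called such matrices asymptotically diagonal.

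Two of the main uses of this basis go further and keep only the diagonal entries $\lambda_\phi:=\phi'C\phi$. That is, they replace $C$ with
\begin{equation}\label{def:H}
    H:=\sum_{\phi}\lambda_\phi\,\phi\,\phi'.
\end{equation}
First, the numbers $\lambda_\phi$ serve as estimates of the eigenvalues of $C$. Second, the \textit{Haar-like distance} $d_H(p,q):=\sqrt{(p-q)'H(p-q)}$ serves as a version of DPCoA that attributes the difference between two communities to individual splits of the tree~\cite{GorLla23,GorLla24}. A count of zeros cannot justify either use, since it ignores the size of the entries that survive. It is known that $C=H$ exactly when the tree is trace balanced, and a sufficient condition for approximating the spectrum outside this class is given in~\cite{GorLla23}. To our knowledge, no characterization of the trees for which $H$ is close to $C$ has been available.

Our main result, Theorem~\ref{thm:main}, gives such a characterization, with closeness understood as a relative bound on quadratic forms. It applies to trees of any shape and arity, and assumes only that pendant edges have positive length. Suppose that the trait jumps by an unknown amount on a given edge, and that we estimate the jump without bias by a linear function of the leaf values. Requiring equal weights on the leaves below the edge inflates the least possible variance by some factor. Let $A$ be the largest such factor over all edges. We prove that
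\[
    \frac{1}{32A^2}\,H\preceq C\preceq 32A^2\,H,
\]
and that $32A^2$ can be replaced by $1+O(\sqrt{A-1})$ as $A\to1$. Conversely, if $D\preceq\Phi'C\Phi\preceq\kappa D$ for any diagonal matrix $D$, then $\kappa\ge A$. Thus one scalar test per clade decides whether all the off-diagonal entries together are negligible, with no loss depending on the size or height of the tree.

The criterion separates two standard models with $n$ leaves. For the uniformly random $k$-regular trees of~\cite{GorLla23,SviLla24}, with comparable edge lengths, $d_H$ both overestimates and underestimates $d$ by factors of order $n^{1/4}$ in the worst case (Corollary~\ref{cor:kreg}). For Yule trees with their natural edge lengths, the two distances agree up to a factor $O(\log^2n)$ with high probability (Corollary~\ref{cor:yule}). For trees that fail the criterion, Theorem~\ref{thm:multi} supplies a different orthonormal basis, which diagonalizes $C$ to any prescribed relative accuracy. Its transform has linear size when the accuracy and the range of the edge lengths are fixed.

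The closest precedent for Theorem~\ref{thm:main} is in harmonic analysis. If all non-pendant edges have length zero, then $C$ is a diagonal matrix, that is, a weight on the leaves, and $A$ is the martingale Muckenhoupt $A_2$ characteristic of that weight. In this case the theorem is, apart from its explicit constants, the known weighted square function estimate; see~\cite{BonLep79,HukTreVol00,ThiTreVol15,Lac17} and especially Domelevo, Ivanisvili, Petermichl, Treil and Volberg~\cite{DIPTV19}. From that literature we take the strategy of reducing to a Carleson embedding and verifying it with Bellman functions. With interior edges of positive length, however, $x'Cx$ is the energy of a flow and not a weighted sum of squares of the entries of $x$, and disjoint clades interact. The new ingredients are the index $A$, which accounts for the tree outside each clade, and Lemmas~\ref{lem:carleson} and~\ref{lem:testing}, which control this interaction.

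\subsection{Notation and Terminology}

Throughout, $T$ is a finite tree whose root $\circ$ has a single child $\rho$. Every other interior node has at least two children and is called a \textit{branching node}. The sets of leaves and branching nodes are $L$ and $B$, and $n:=|L|$. The tree is \textit{$k$-regular} if all branching nodes have $k$ children, and \textit{binary} if $k=2$. Unless stated otherwise, ``node'' means a node other than $\circ$.

For a node $v$, the set $T(v)$ consists of $v$ and its descendants. The \textit{clade} of $v$ is $L(v):=L\cap T(v)$, and $n_v:=|L(v)|$. We write $\ell_v\ge0$ for the length of the edge from $v$ to its parent. \textbf{We always assume that $\ell_v>0$ when $v$ is a leaf.} The \textit{trace length} $\ell^*(i,v)$ of a leaf $i\in L(v)$ is the sum of $n_u\ell_u$ over the nodes $u\ne v$ on the path from $i$ to $v$. The tree is \textit{trace balanced} if, for each $v$, this does not depend on $i\in L(v)$~\cite{GorLla23}.

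The \textit{flow} of a vector $x\in\RR^L$ is given by $f_v:=\sum_{i\in L(v)}x(i)$. The covariance matrix of $T$ is the positive definite matrix with
\[
    x'Cx=\sum_v\ell_v\,f_v^2.
\]
We write $X\preceq Y$ when $Y-X$ is positive semi-definite, and $\one_J$ for the indicator vector of $J\subset L$. For $s,t\ge0$, not both zero, we set $s\parallel t:=st/(s+t)$, so that
\begin{equation}\label{ide:parallel}
    (s\parallel t)\,f^2=\min_{y\in\RR}\big\{s\,y^2+t\,(f-y)^2\big\}.
\end{equation}

\section{Haar-like Wavelets on Arbitrary Trees}
\label{sec:wavelets}

In this section we define the wavelets and the index $A$, and express $C$ and $H$ in terms of flows.

Suppose that $v$ has children $v_1,\ldots,v_k$ with $k>2$. For each $2\le j<k$, insert below $v$ a node with clade $L(v_1)\cup\cdots\cup L(v_j)$, joined to its parent by an edge of length zero. Doing so at every such $v$ gives a binary tree with the same covariance matrix, which we call the \textit{resolution} of $T$. The wavelets and the index of $T$ are defined to be those of its resolution. For $k$-regular trees, this gives precisely the wavelets of~\cite{SviLla24}. We may therefore assume that $T$ is binary.

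When a branching node $v$ is fixed, the subscripts $1$ and $2$ refer to its children $v_1$ and $v_2$, and $p_j:=n_j/n_v$.

\begin{definition}[Haar-like wavelets~\cite{GavNad10,GorLla23}]
    The Haar-like wavelets of $T$ are $\phi_\circ:=\one_L/\sqrt n$ and
    \[
        \phi_v:=\sqrt{\frac{n_1n_2}{n_v}}\left(\frac{\one_{L(v_1)}}{n_1}-\frac{\one_{L(v_2)}}{n_2}\right),\text{ for }v\in B.
    \]
    They are the columns of an orthogonal matrix $\Phi$, and $H$ is defined by (\ref{def:H}).
\end{definition}

\begin{definition}[Index of a tree]
\label{dfn:index}
    For each node $v$, let
    \[
        a_v:=\sum_{u\in T(v)}\ell_u\Big(\frac{n_u}{n_v}\Big)^2,\qquad
        r_v:=\min_{x:\,f_v=1}\sum_{u\in T(v)}\ell_uf_u^2,\qquad
        R_v:=\min_{x:\,f_v=1}\sum_{u\notin T(v)}\ell_uf_u^2.
    \]
    The index of $T$ is
    \[
        A:=\max_v\frac{a_v+R_v}{r_v+R_v}.
    \]
\end{definition}

Given $f_v$, the sums defining $r_v$ and $R_v$ involve disjoint sets of coordinates of $x$. Hence
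\begin{equation}\label{ide:variational}
\begin{aligned}
    r_v+R_v&=\min\{x'Cx:f_v=1\},\\
    a_v+R_v&=\min\{x'Cx:f_v=1,\ x\text{ constant on }L(v)\}.
\end{aligned}
\end{equation}
These are the two variances described in the introduction. In electrical terms, with the root and leaves grounded, $r_v$ and $R_v$ are the effective resistances from the parent of $v$ to the ground, through $v$ and avoiding $v$, respectively.

For any node $v$, and in the second line for $v\in B$, we abbreviate
\begin{gather*}
    g_v:=\frac1{r_v+R_v},\qquad\Delta_v:=a_v-r_v\ge0,\\
    S_v:=r_1+r_2,\qquad\pi_1:=\frac{r_2}{S_v},\qquad\pi_2:=\frac{r_1}{S_v}.
\end{gather*}
In particular, $A=\max_v(1+g_v\Delta_v)$.

\begin{lemma}\label{lem:recursions}
    We have $R_\rho=0$, and $a_v=r_v=\ell_v$ for $v\in L$. For $v\in B$,
    \[
        a_v=\ell_v+p_1^2a_1+p_2^2a_2,\qquad r_v=\ell_v+(r_1\parallel r_2),\qquad R_1=(\ell_v+R_v)\parallel r_2,
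    \]
    and symmetrically for $R_2$. Moreover, there is $\omega_v\ge0$ such that
    \begin{equation}\label{ide:key}
        g_j=\pi_j\,g_v+\omega_v\text{ for }j=1,2,\quad\text{and}\quad\frac1{S_v}=\pi_1\pi_2\,g_v+\omega_v.
    \end{equation}
\end{lemma}

\begin{proof}
    The recursions follow from the definitions and (\ref{ide:parallel}). Let $y:=\ell_v+R_v$ and $W:=r_1r_2+yS_v$. The recursions give $g_v=S_v/W$, $g_1=(r_2+y)/W$, and $g_2=(r_1+y)/W$. So (\ref{ide:key}) holds with $\omega_v:=y/W$.
\end{proof}

One post-order and one pre-order traversal therefore compute $A$ in $O(n)$ arithmetic operations. The number $\omega_v$ measures the interaction between the two clades below $v$; it vanishes when $C$ is diagonal.

At $v\in B$, a flow may be compared with the one that splits in proportion to clade sizes, or with the one that splits as an electrical current does. The two discrepancies are
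\[
    d_v:=f_1-p_1f_v,\qquad\eta_v:=f_1-\pi_1f_v.
\]

\begin{lemma}\label{lem:identities}
    For all $x\in\RR^L$,
    \begin{align}
        x'Hx&=a_\rho f_\rho^2+\sum_{v\in B}(a_1+a_2)\,d_v^2,\label{ide:H}\\
        x'Cx&=x'Hx+2\sum_{v\in B}(p_1a_1-p_2a_2)\,f_v\,d_v,\label{ide:CH}\\
        x'Cx&=r_\rho f_\rho^2+\sum_{v\in B}S_v\,\eta_v^2.\label{ide:C}
    \end{align}
\end{lemma}

\begin{proof}
    With $c_v:=\sqrt{n_1n_2/n_v}$, we have $\phi_v'x=d_v/c_v$ and $\phi_v'C\phi_v=c_v^2(a_1+a_2)$. Also, $\phi_\circ'x=f_\rho/\sqrt n$ and $\phi_\circ'C\phi_\circ=na_\rho$. This gives (\ref{ide:H}). Since $f_2=p_2f_v-d_v=\pi_2f_v-\eta_v$,
    \begin{align}
        a_1f_1^2+a_2f_2^2&=(a_v-\ell_v)f_v^2+2(p_1a_1-p_2a_2)f_vd_v+(a_1+a_2)d_v^2,\notag\\
        r_1f_1^2+r_2f_2^2&=(r_v-\ell_v)f_v^2+S_v\eta_v^2.\label{ide:split}
    \end{align}
    Summed over $v\in B$, these telescope to (\ref{ide:CH}) and (\ref{ide:C}).
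\end{proof}

Identity (\ref{ide:C}) is the dual form of Felsenstein's independent contrasts~\cite{Fel85}.

\section{Approximate Diagonalization of Covariance Matrices}
\label{sec:main}

We now state the main result. For $A\ge1$, define
\[
    Q(A):=\big(\sqrt A+\sqrt{A-1}\big)^2,\qquad\Theta(A):=\Big(\sqrt{8A(A-1)+1}+\sqrt{8A(A-1)}\Big)^2.
\]

\begin{theorem}\label{thm:main}
    Let $T$ be any tree with positive pendant edge lengths, and let $A$ be its index.
    \begin{enumerate}
        \item[(a)] We have $\Theta(A)^{-1}H\preceq C\preceq\Theta(A)\,H$, and $\Theta(A)\le\min\{32A^2,\,Q(A)^3\}$.
        \item[(b)] If $D$ is a positive definite diagonal matrix and $D\preceq\Phi'C\Phi\preceq\kappa D$, then $\kappa\ge Q(A)$.
    \end{enumerate}
\end{theorem}

The least $\kappa$ attainable in (b) thus lies between $Q(A)$ and $Q(A)^6$. Along any sequence of trees, it stays bounded if and only if $A$ does, and it tends to one if and only if $A$ does.

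\subsection{Interlude on Carleson Embeddings for Flows}

By (\ref{ide:CH}), comparing $C$ with $H$ requires a bound on a weighted sum of the $f_v^2$ in terms of $x'Cx$. Our first lemma reduces such bounds to a local condition. For diagonal $C$, it is the dyadic Carleson embedding theorem, and its proof adapts the Bellman function of Nazarov and Treil~\cite{NazTre96}.

\begin{lemma}\label{lem:carleson}
    Let $K>0$, and let $\mu_v\ge0$ for $v\in B$. Suppose there are numbers $M_v$ such that $0\le g_vM_v\le K$ for every node $v$, and
    \[
        M_v\ge\mu_v+\pi_1^2M_1+\pi_2^2M_2,\text{ for all }v\in B.
    \]
    Then $\sum_{v\in B}\mu_vf_v^2\le8K\,x'Cx$, for all $x\in\RR^L$.
\end{lemma}

\begin{proof}
    After scaling $\mu$ and $M$, we may assume that $K=1/2$. Define
    \[
        t_v:=M_v\parallel\frac1{2g_v}.
    \]
    Fix $v\in B$ and omit the subscript $v$. Let $y:=f/(1+2gM)$ and $z:=f-y$. Then $y^2\ge f^2/4$ and $tf^2=My^2+z^2/(2g)$. Since $f_1=\pi_1y+(\pi_1z+\eta)$ and $f_2=\pi_2y+(\pi_2z-\eta)$, identity (\ref{ide:parallel}) and the hypothesis give
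    \begin{equation}\label{ine:step}
        t_1f_1^2+t_2f_2^2\le(M-\mu)\,y^2+\frac12\left\{\frac{(\pi_1z+\eta)^2}{g_1}+\frac{(\pi_2z-\eta)^2}{g_2}\right\}.
    \end{equation}
    By the second identity in (\ref{ide:key}),
    \[
        \pi_1z+\eta=\pi_1g\Big(\frac zg+\pi_2S\eta\Big)+\omega\,S\eta,\qquad
        \pi_2z-\eta=\pi_2g\Big(\frac zg-\pi_1S\eta\Big)-\omega\,S\eta.
    \]
    By the first, the non-negative weights $\pi_jg$ and $\omega$ add up to $g_j$. The Cauchy--Schwarz inequality therefore bounds the expression in braces in (\ref{ine:step}) by
    \begin{align*}
        \pi_1g\Big(\frac zg+\pi_2S\eta\Big)^2+\pi_2g\Big(\frac zg-\pi_1S\eta\Big)^2+2\omega S^2\eta^2
        &=\frac{z^2}g+(\pi_1\pi_2g+2\omega)S^2\eta^2\\
        &\le\frac{z^2}g+2S\eta^2.
    \end{align*}
    Consequently,
    \[
        \tfrac14\,\mu_vf_v^2+t_1f_1^2+t_2f_2^2\le t_vf_v^2+S_v\eta_v^2.
    \]
    Sum over $v\in B$. Since $t_v\ge0$ at the leaves and $t_\rho\le1/(2g_\rho)\le r_\rho$, identity (\ref{ide:C}) yields $\sum_{v\in B}\mu_vf_v^2\le4\,x'Cx$, as required.
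\end{proof}

The second lemma verifies the local condition for the weights that we need. For diagonal $C$, the function used in it reduces to that of Beznosova~\cite{Bez08}.

\begin{lemma}\label{lem:testing}
    For each node $v$, let $G_v:=\Delta_v/(1+g_v\Delta_v)$. Then, for all $v\in B$,
    \[
        G_v\ge\frac{\mu_v}{A^2}+\pi_1^2G_1+\pi_2^2G_2,\quad\text{where }\mu_v:=\frac{(p_1a_1-p_2a_2)^2}{a_1+a_2}.
    \]
\end{lemma}

\begin{proof}
    We again omit the subscript $v$. Since $\mu=p_1^2a_1+p_2^2a_2-(a_1\parallel a_2)$, Lemma~\ref{lem:recursions} gives
    \[
        \tilde\Delta:=\Delta-\mu=(a_1\parallel a_2)-(r_1\parallel r_2)\ge0.
    \]
    Let $\tilde G:=\tilde\Delta/(1+g\tilde\Delta)$. Then
    \[
        G-\tilde G=\frac{\mu}{(1+g\Delta)(1+g\tilde\Delta)}\ge\frac\mu{A^2},
    \]
    so it suffices to show that $\tilde G\ge\pi_1^2G_1+\pi_2^2G_2$.

    For real numbers $y$ and $\eta$, put $y_1:=\pi_1y+\eta$ and $y_2:=\pi_2y-\eta$. By (\ref{ide:parallel}) and (\ref{ide:split}), $\tilde\Delta y^2$ is the minimum over $\eta$ of $\Delta_1y_1^2+\Delta_2y_2^2+S\eta^2$. As $\tilde G=\tilde\Delta\parallel g^{-1}$, it follows that
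    \begin{equation}\label{ide:Gtilde}
        \tilde G=\min_{y,\eta}\left\{\Delta_1y_1^2+\Delta_2y_2^2+S\eta^2+\frac{(1-y)^2}g\right\}.
    \end{equation}
    Define $\xi_j:=\pi_j/(1+g_j\Delta_j)$, $s_j:=\Delta_j\xi_j=\pi_jG_j\ge0$, and $s:=\pi_1s_1+\pi_2s_2$. Completing squares shows that
    \begin{gather*}
        \Delta_jy_j^2\ge2s_jy_j-s_j\xi_j,\qquad\frac{(1-y)^2}g\ge2s(1-y)-gs^2,\\
        S\eta^2\ge-2(s_1-s_2)\eta-\frac{(s_1-s_2)^2}S.
    \end{gather*}
    When these are inserted in (\ref{ide:Gtilde}), the terms in $y$ and $\eta$ cancel, leaving
    \[
        \tilde G\ge2s-s_1\xi_1-s_2\xi_2-gs^2-\frac{(s_1-s_2)^2}S.
    \]
    By (\ref{ide:key}), and because $\omega s_1s_2\ge0$,
    \[
        gs^2+\frac{(s_1-s_2)^2}S=g\,(\pi_1s_1^2+\pi_2s_2^2)+\omega\,(s_1-s_2)^2\le g_1s_1^2+g_2s_2^2.
    \]
    Finally, $\xi_j+g_js_j=\pi_j$, so $\tilde G\ge\sum_js_j(2\pi_j-\xi_j-g_js_j)=\sum_j\pi_j^2G_j$.
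\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    (a) Take $\mu_v$ as in Lemma~\ref{lem:testing}, and $M_v:=A^2G_v$. We have $g_vG_v=1-(1+g_v\Delta_v)^{-1}\le1-1/A$. Hence Lemma~\ref{lem:carleson} applies with any $K>A(A-1)$, and
    \[
        \sum_{v\in B}\mu_vf_v^2\le8A(A-1)\,x'Cx.
    \]
    By (\ref{ide:CH}), the Cauchy--Schwarz inequality, and (\ref{ide:H}),
    \[
        |x'Cx-x'Hx|\le2\Big(\sum_{v\in B}\mu_vf_v^2\Big)^{1/2}(x'Hx)^{1/2}\le2\sqrt{8A(A-1)}\,\sqrt{x'Cx\cdot x'Hx}.
    \]
    For $x\ne0$, the ratio $\tau:=(x'Cx/x'Hx)^{1/2}$ thus satisfies $|\tau-\tau^{-1}|\le2\sqrt{8A(A-1)}$. This is equivalent to $\Theta(A)^{-1}\le\tau^2\le\Theta(A)$.

    Next, $\Theta(A)\le32A(A-1)+2\le32A^2$. Writing $A=\cosh^2\theta$ with $\theta\ge0$, we also have $Q(A)=e^{2\theta}$ and $\sqrt{8A(A-1)}=\sqrt2\sinh2\theta\le\sinh3\theta$. So $\Theta(A)\le e^{6\theta}=Q(A)^3$.

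    (b) We may assume that $A>1$. Let $v$ attain the maximum defining $A$. Let $x$ minimize $x'Cx$ subject to $f_v=1$, let $\bar x$ be obtained from $x$ by replacing its entries on $L(v)$ with $1/n_v$, and put $w:=\bar x-x$. Then $x'Cx=r_v+R_v$ and $\bar x'C\bar x=a_v+R_v$. The vector $w$ is supported on $L(v)$ and sums to zero, so $x'Cw=0$ by the minimality of $x$. It follows that $\bar x'Cw=w'Cw=\Delta_v$. Hence the vectors
    \[
        z_\pm:=\frac{\bar x}{\sqrt{a_v+R_v}}\pm\frac w{\sqrt{\Delta_v}}
    \]
    satisfy $z_\pm'Cz_\pm=2(1\pm c)$, where $c:=\sqrt{1-1/A}$.

    The $n_v-1$ wavelets $\phi_u$, with $u\in B\cap T(v)$, span the zero-sum vectors supported on $L(v)$. So $w$ is a combination of them, whereas $\bar x$ is orthogonal to all of them. Therefore $\Phi'z_+$ and $\Phi'z_-$ agree up to the signs of their entries, and the quadratic form of $D$ takes the same value on both. We conclude that $\kappa\ge(1+c)/(1-c)=Q(A)$.
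\end{proof}

\subsection{Spectra, Trace Balance, and the Haar-like Distance}

The Courant--Fischer theorem turns part (a) into a relative error bound for the whole spectrum, with multiplicities.

\begin{corollary}\label{cor:spectrum}
    For each $1\le j\le n$, the $j$-th largest eigenvalue of $C$ and the $j$-th largest diagonal entry of $\Phi'C\Phi$ differ by a factor of at most $\Theta(A)$.
\end{corollary}

The exact diagonalization of trace balanced trees~\cite{GorLla23,SviLla24} is also stable, and errors do not accumulate with depth.

\begin{corollary}\label{cor:balance}
    If $\ell^*(i,v)\le\gamma\,\ell^*(j,v)$ for all $v\in B$ and $i,j\in L(v)$, where $\gamma\ge1$, then $A\le\gamma$. In particular, $\Theta(\gamma)^{-1}H\preceq C\preceq\Theta(\gamma)H$.
\end{corollary}

\begin{proof}
    The hypothesis passes to the resolution of $T$. Let $m_v:=\min_{i\in L(v)}\ell^*(i,v)$. We claim that $n_v(r_v-\ell_v)\ge m_v$. Both sides vanish at a leaf. If the claim holds at the children of $v$, then $n_jr_j\ge m_j+n_j\ell_j\ge m_v$ for $j=1,2$. So $1/r_1+1/r_2\le n_v/m_v$, which is the claim at $v$. On the other hand, $n_v(a_v-\ell_v)$ is the average of $\ell^*(i,v)$ over $i\in L(v)$, and so is at most $\gamma m_v$. Hence $a_v\le\gamma r_v$ for all $v$.
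\end{proof}

Distances between communities involve only zero-sum vectors and do not depend on $\ell_\rho$. The relevant index is then $A_0:=\lim_{\ell_\rho\to\infty}A$. By Lemma~\ref{lem:recursions}, $A_0\le A$, and $A_0$ is obtained by adding the constraint $f_\rho=0$ to both minima in (\ref{ide:variational}) and maximizing their ratio over $v\ne\rho$.

Call $\tilde d$ a \textit{reweighted Haar-like distance} if it is defined like $d_H$, with arbitrary positive weights in place of the $\lambda_\phi$ (compare~\cite{GorLla24}). Its \textit{distortion} is $\max(\tilde d/d)\cdot\max(d/\tilde d)$, where the maxima are over pairs of distinct probability vectors.

\begin{corollary}\label{cor:distance}
    Let $n\ge2$. Then $\Theta(A_0)^{-1/2}d_H\le d\le\Theta(A_0)^{1/2}d_H$, and every reweighted Haar-like distance has distortion at least $\sqrt{A_0}+\sqrt{A_0-1}$.
\end{corollary}

\begin{proof}
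    For the first claim, apply Theorem~\ref{thm:main}(a) to $p-q$ and let $\ell_\rho\to\infty$. For the second, repeat the proof of part (b) under the constraint $f_\rho=0$. The vectors $z_\pm$ then sum to zero, and so are multiples of differences of probability vectors.
\end{proof}

The exponent in $32A^2$ cannot be lowered on either side. This is already known for weights~\cite{HukTreVol00,DIPTV19}; we include two short examples for completeness. In both, non-pendant edges have length zero, so $R_v=0$ for all $v$. By continuity, small positive lengths would serve equally well.

\begin{example}[Perfect Binary Trees]
    Let $n=2^N$, fix a leaf $u_0$ of length $1$, and let $u_j$ be its ancestor with $2^j$ leaves. Give length $2^{j-1}$ to each leaf in $L(u_j)\setminus L(u_{j-1})$. For $j\ge1$, we have $r_{u_j}=1/(j+1)$ and $1/3\le a_{u_j}\le1/2$, while $a_v=r_v$ at all other nodes. So $A$ is of order $N$. For $x(i):=1/\ell_i$, we have $x'Cx=N+1$ and $|d_{u_j}|=(j-1)/2$. The sibling $v$ of $u_{j-1}$ has $a_v=1$, so (\ref{ide:H}) gives $x'Hx\ge(N-1)^3/12$. Hence $x'Hx/x'Cx=\Omega(A^2)$.
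\end{example}

\begin{example}[Caterpillar Trees]
    Let the clades of the branching nodes be $\{1,\ldots,j\}$, for $2\le j\le n$, and give leaf $i$ length $1/i$. Then $A\sim\frac12\log n$. Consider $x:=\sum_{j=2}^n\big(j^{-1}\one_{\{1,\ldots,j\}}-\one_{\{j\}}\big)$. The summands are multiples of distinct wavelets, so $x'Hx\le\log n+O(1)$. Since $x(i)=\log(n/i)+O(1)$, we have $x'Cx\sim\frac13\log^3n$. Hence $x'Cx/x'Hx=\Omega(A^2)$.
\end{example}

\section{Covariance Matrices of Large, Random Trees}
\label{sec:random}

We next ask whether typical trees meet the criterion. When edge lengths are comparable, the index is determined, up to constants, by the shape of the tree. A \textit{ladder} in a binary tree is a sequence of nodes $u_1,\ldots,u_m$, each the parent of the next, with $n_{u_m}>n_{u_1}/2$.

\begin{proposition}\label{prop:ladder}
    Suppose that all nodes of $T$ have at most $k$ children, and all edge lengths lie in $[1,\Lambda]$. Let $h$ be the height of the resolution of $T$, let $m$ be the number of nodes in its longest ladder, and assume that $m\ge2$. Then, with implied constants depending only on $k$ and $\Lambda$,
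    \[
        A\asymp A_0\asymp m,\qquad\max\frac{d_H^2}{d^2}\asymp m,\qquad m\lesssim\max\frac{d^2}{d_H^2}\lesssim h.
    \]
\end{proposition}

\begin{proof}
    The flow at a node inserted by the resolution is a sum of at most $k-1$ flows at original nodes, and each original node occurs in at most $k-2$ such sums. So $k^{-2}\sum_vf_v^2\le x'Cx\le\Lambda\sum_vf_v^2$, where the sums run over the resolution. By (\ref{def:H}) and (\ref{ide:variational}), all the quantities in the statement change by bounded factors if every edge of the resolution is given length one. We therefore assume that $T$ is binary with unit lengths.

    Lemma~\ref{lem:recursions} gives $1\le r_v\le2$ and $R_v\le2$, and the bound on $R_v$ persists as $\ell_\rho\to\infty$. For a fixed $v$ and $j\ge0$, the nodes $u\in T(v)$ with $2^{-j-1}<n_u/n_v\le2^{-j}$ form ladders whose top nodes have disjoint clades. There are at most $2^{j+1}$ of these ladders, so
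    \[
        a_v\le\sum_{j\ge0}m\,2^{j+1}4^{-j}=4m.
    \]
    If $u_1,\ldots,u_m$ is a longest ladder, then $a_{u_2}\ge(m-1)/4$. Hence $(m-1)/16\le A_0\le A\le4m$.

    As $d_v^2=(p_2f_1-p_1f_2)^2\le f_1^2+f_2^2$, identity (\ref{ide:H}) gives $H\preceq8m\,C$. For the reverse estimate, take $v=u_1$, and let $x$ be supported on $L(v)$, with $f_1=1$, $f_2=-1$, and $x'Cx=r_1+r_2\le4$. This vector sums to zero, and $x'Hx\ge a_{u_2}\ge(m-1)/4$.

    At most $h$ wavelets have non-zero flow at any given node. Expanding $x$ in wavelets and applying the Cauchy--Schwarz inequality to each $f_v$ gives $C\preceq hH$. Finally, let $x$ be the combination of $\phi_{u_1},\ldots,\phi_{u_{m-1}}$ whose $i$-th term has flow $1$ at $u_{i+1}$. It sums to zero, and $x'Hx\le8m(m-1)$. Since
    \[
        f_{u_j}=\sum_{i=2}^j\frac{n_{u_j}}{n_{u_i}}\ge\frac{j-1}2,
    \]
    we have $x'Cx\ge(m-1)^3/12$, which completes the proof.
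\end{proof}

We say that positive random variables $Y_n$ are \textit{of order $y_n$ in probability} if both $Y_n/y_n$ and $y_n/Y_n$ are tight.

\begin{corollary}\label{cor:kreg}
    Fix $k\ge2$ and $\Lambda\ge1$. Let $T$ be a uniformly random ordered $k$-regular tree with $n$ leaves, with any edge lengths in $[1,\Lambda]$. As $n\to\infty$ through the admissible values, $A$ and $A_0$ are of order $\sqrt n$ in probability, and $\max(d_H/d)$ and $\max(d/d_H)$ are both of order $n^{1/4}$ in probability.
\end{corollary}

\begin{proof}
    The tree $T(\rho)$ is a critical Galton--Watson tree with bounded offspring, conditioned to have $N=(kn-1)/(k-1)$ nodes. We use two known facts about such trees. The expected height is $O(\sqrt N)$~\cite{FlaOdl82}. Also, $N^{-5/2}\sum_u|T(u)|^2$ converges in distribution to an almost surely positive limit; this is the limit theorem of Janson~\cite{Jan03} for the sum, over pairs of nodes, of the depth of their last common ancestor.

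    Resolving $T$ multiplies its height by at most $k-1$, so $h/\sqrt n$ is tight. For each original node $u$, we have $n_u=((k-1)|T(u)|+1)/k$, and hence $n_u/n\ge|T(u)|/N$. The bound $a_\rho\le4m$ for unit lengths then gives $4m\ge N^{-2}\sum_u|T(u)|^2$, so $\sqrt n/m$ is tight. Since $m\le h$, the result follows from Proposition~\ref{prop:ladder}.
\end{proof}

For these same trees, the fraction of non-zero entries of $\Phi'C\Phi$ tends to zero~\cite{SviLla24}. By Corollary~\ref{cor:distance}, however, no choice of weights on the splits brings the distortion below order $n^{1/4}$. Trees generated by a pure birth process behave much better.

\begin{corollary}\label{cor:yule}
    Let $T$ be the tree of a rate-one Yule process, started from one lineage and stopped at time $t\ge1$, with edge lengths equal to elapsed times. Then $A\le3t^2$ with probability $1-O(e^{-t/3})$. In particular, with probability tending to one as $t\to\infty$, we have $A=O(\log^2n)$, and $d$ and $d_H$ agree up to a factor $O(\log^2n)$.
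\end{corollary}

\begin{proof}
    Suppose that the edge above $v$ starts at time $t-s$. Letting the process run past time $t$ if necessary, let $N_v$ be the number of lineages descending from this edge one unit of time after it starts. Since $a_v$ is the variance of an average of variables of variance $s$, we have $a_v\le s$. At each time between $t-s$ and $t-s+\min\{1,s\}$, a flow with $f_v=1$ is divided among at most $N_v$ lineages, so the sum of its squares is at least $1/N_v$. Hence $r_v\ge\min\{1,s\}/N_v$, and $A\le\max_va_v/r_v\le t\max_vN_v$.

    Each $N_v$ is geometric with mean $e$, independently of the history up to the start of its edge. The expected number of edges is $2e^t-1$. So the probability that some $N_v$ exceeds $3t$ is at most $2e^t(1-1/e)^{\lfloor3t\rfloor}=O(e^{-t/3})$. Finally, $n$ is geometric with mean $e^t$, so $t^{-1}\log n\to1$ in probability, and Theorem~\ref{thm:main}(a) gives the last claim.
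\end{proof}

\section{Diagonalization by Multiwavelets}
\label{sec:multiwavelets}

When $A$ is large, Theorem~\ref{thm:main}(b) shows that the basis itself must change. The Haar-like transform passes a single number, the average, from each clade to its parent. We now show that passing several numbers from each piece of a balanced decomposition of the tree always suffices. The construction combines three classical ideas: multiwavelets~\cite{Alp93}, deflation in divide-and-conquer eigensolvers~\cite{Cup81}, and the rounding of eigenvalues used to prove the Weyl--von Neumann theorem~\cite[Chapter X]{Kat66}. By a \textit{plane rotation} we mean a rotation acting on two coordinates.

\begin{theorem}\label{thm:multi}
    Let $T$ be any tree with $n$ leaves and positive pendant edge lengths, and let $\Lambda$ be the ratio of its longest edge to its shortest pendant edge. For each $0<\varepsilon\le1$, there are an orthogonal matrix $\Psi$ and a diagonal matrix $D$ such that
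    \[
        e^{-\varepsilon}D\preceq\Psi'C\Psi\preceq D,
    \]
    and $\Psi$ is a product of $O\big(n\,\varepsilon^{-1}\log(e\Lambda/\varepsilon)\big)$ plane rotations. The implied constant is absolute.
\end{theorem}

\begin{proof}
    We may assume that $T$ is binary and its shortest pendant edge has length one. Let $b:=\lceil3\varepsilon^{-1}\log(e\Lambda/\varepsilon)\rceil$.

    \textit{Decomposing the tree.} A \textit{piece} is a set of nodes $P$ that is either $T(u)$, or $T(u)$ with the proper descendants of one branching node $w\in T(u)$ removed. Its boundary $\partial P$ consists of the parent of $u$ and, in the second case, of $w$.

    A piece with $|P|\ge3$ can be partitioned into at most five pieces of size at most $2|P|/3$. Indeed, let $z\in P$ be a lowest node with $|P\cap T(z)|>|P|/2$. Both children of $z$ lie in $P$. Cutting just below $z$ gives two lower pieces and an upper part, each with at most $(|P|+1)/2$ nodes. The upper part is a piece unless $w$ is present and $w\notin T(z)$. In that case, cutting it just below the last common ancestor of $z$ and $w$ gives three pieces.

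    Starting from $T(\rho)$, we partition recursively until the pieces have size at most $b$, and call these last pieces \textit{terminal}. For each piece that occurs, put
    \[
        \theta_P:=\max\{1,|P|/b\},\qquad\varepsilon_P:=\frac{\varepsilon}{12}\,\theta_P^{-1/4}.
    \]
    Let $\sigma_P$ be the largest sum of these tolerances along a chain of nested pieces leading from $P$ to a terminal piece. Since $1+\sum_{j\ge0}(2/3)^{j/4}<12$, we have $\sigma_P\le\varepsilon$.

    \textit{Decomposing the covariance.} Let $X_\circ=0$, and let the increments of $X$ along the edges be independent centered Gaussian variables with variances $\ell_v$. For a piece $P$, define
    \[
        C_P:=\Cov(X_{P\cap L}\mid X_{\partial P}),
    \]
    and let $U_P\subset\RR^{P\cap L}$ be the support of the Gaussian vector $\EE[X_{P\cap L}\mid X_{\partial P}]$. This is a subspace of dimension at most two. Note that $C_{T(\rho)}=C$. The pendant increments are independent of the values at all interior nodes, and the trace of $C_P$ is at most $\Lambda|P|^2$. So the eigenvalues of $C_P$ lie in $[1,\Lambda|P|^2]$.

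    Suppose that $P$ is partitioned into pieces $P_i$. The union of their boundaries contains $\partial P$. By the Markov property, given $X$ on this union, the vectors $X_{P_i\cap L}$ are independent, with covariances $C_{P_i}$ and means in $U_{P_i}$. The laws of total covariance and total expectation give
    \begin{equation}\label{ide:merge}
        C_P=\bigoplus_iC_{P_i}+\Gamma_P,\qquad\Gamma_P\succeq0,\qquad\mathrm{range}(\Gamma_P)+U_P\subset\bigoplus_iU_{P_i}.
    \end{equation}

    \textit{Constructing the basis.} From the bottom up, we construct a matrix $\hat C_P$ with $C_P\preceq\hat C_P\preceq e^{\sigma_P}C_P$, together with an orthonormal eigenbasis of $\hat C_P$. Some basis vectors are marked as \textit{active}, and their span contains $U_P$.

    If $P$ is terminal, let $\tilde C:=C_P$ and $V_P:=\RR^{P\cap L}$. Otherwise, let $\tilde C:=\bigoplus_i\hat C_{P_i}+\Gamma_P$, and let $V_P$ be the span of the active vectors of the $P_i$. In both cases, $C_P\preceq\tilde C\preceq e^{\sigma_P-\varepsilon_P}C_P$ and $U_P\subset V_P$. In the second case, (\ref{ide:merge}) shows that $\Gamma_P$ annihilates the inactive vectors of the $P_i$. They are therefore eigenvectors of $\tilde C$, and $V_P$ is invariant under $\tilde C$. We keep these vectors as they are.

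    Define $\hat C_P$ by rounding each eigenvalue of $\tilde C$ on $V_P$ up to an integer power of $e^{\varepsilon_P}$, and leaving $\tilde C$ unchanged on $V_P^\perp$. Then $C_P\preceq\hat C_P\preceq e^{\sigma_P}C_P$. In each eigenspace of the restriction of $\hat C_P$ to $V_P$, choose an orthonormal basis of the orthogonal projection of $U_P$ onto that eigenspace, and mark its vectors, of which there are at most two, as active. Complete it with inactive vectors to an orthonormal basis of the eigenspace. The span of the active vectors contains $U_P$, which completes the induction.

    Let $\Psi$ have as columns the basis obtained for $P=T(\rho)$, and let $D:=\Psi'\hat C_{T(\rho)}\Psi$. The inequalities in the theorem follow.

    \textit{Counting rotations.} The eigenvalues of $\tilde C$ lie in $[1,e\Lambda|P|^2]$. So the number of active vectors of $P$ is at most
    \[
        2\left(2+\frac{\log(e\Lambda|P|^2)}{\varepsilon_P}\right)=O\big(b\,\theta_P^{1/4}(1+\log\theta_P)\big)=O\big(b\,\theta_P^{1/3}\big).
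    \]
    Each piece has at most five parts, so $\dim V_P=O(b\,\theta_P^{1/3})$ as well. The step at $P$ replaces one orthonormal basis of $V_P$ with another. Up to the signs of the new vectors, which are immaterial, this takes at most $(\dim V_P)^2$ plane rotations.

    The terminal pieces contribute at most $nb$ rotations. For each $j\ge0$, the pieces with $(3/2)^j<\theta_P\le(3/2)^{j+1}$ are pairwise disjoint, so there are at most $2nb^{-1}(2/3)^j$ of them. Altogether, the number of rotations is at most
    \[
        nb+\sum_{j\ge0}\frac{2n}b\Big(\frac23\Big)^j\,O\Big(b^2\Big(\frac32\Big)^{2j/3}\Big)=O(nb).\qedhere
    \]
\end{proof}

In particular, $D$ gives every eigenvalue of $C$ within a factor $e^\varepsilon$. For the trees of Corollary~\ref{cor:kreg} and any fixed $\varepsilon$, the matrices $\Psi$ and $D$ can be stored, and applied to a vector, at cost $O(n)$.

\section{Discussion}
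\label{sec:discussion}

Sparsity and approximate diagonality in the Haar-like basis are governed by different features of a tree. The sparsity guarantee of~\cite{GorLla23,SviLla24} depends on the internal path length. Approximate diagonality depends on how well plain clade averages compete with optimally weighted ones. Since the index takes linear time to compute, it can be evaluated once for a reference phylogeny, and it then certifies the Haar-like distance for all pairs of communities. When the index is large, the proof of Theorem~\ref{thm:main}(b) identifies a responsible clade and explicit vectors on which the approximation fails.

Our lower bounds concern the worst case over all vectors. They do not exclude that $d_H$ is close to $d$ on the communities of a particular study. Nor do they exclude that the sorted diagonal of $\Phi'C\Phi$ resembles the spectrum when $A$ is large, and we do not know whether the quadratic dependence on $A$ is optimal in Corollary~\ref{cor:spectrum}.

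The basis of Theorem~\ref{thm:multi} is available for every tree, but it depends on the edge lengths, and its vectors correspond to pieces of the tree instead of single splits. We leave open whether the factor $\log\Lambda$ in its cost can be removed.

\end{document}
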